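\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\hE{\widehat{\mathbb{E}}}
\def\pr{\mathrm{Pr}}
\def\hpr{\widehat{\mathrm{Pr}}}
\def\1{\mathbf{1}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cD{\mathcal{D}}
\def\baru{\bar{u}}
\def\tx{\tilde{x}}
\def\hw{\hat{w}}
\def\hmu{\hat{\mu}}
\def\opt{\mathrm{OPT}}
\def\sign{\mathrm{sign}}
\def\noisy{\mathrm{noisy}}
\def\llog{\ell_{\log}}
\def\cRlog{\mathcal{R}_{\log}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Agnostic Learnability of Halfspaces via a Single Convex Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

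\begin{document}

\maketitle

\begin{abstract}
  We study how well one round of convex optimization can agnostically learn
  homogeneous halfspaces. Let $\opt$ be the smallest zero-one risk of such a
  halfspace. For ``well-behaved'' sub-exponential distributions, \citet{ji}
  reached risk $O(\opt\cdot\ln(1/\opt)+\epsilon)$ with two convex phases and
  $\widetilde{O}(d/\epsilon^2)$ samples, and asked whether a constant number of
  phases can reach $O(\opt+\epsilon)$. We show that one phase is enough. Our
  convex program fits $O(\ln(1/\epsilon))$ coupled halfspaces at once, and one
  of them has risk $O(\opt+\epsilon)$. It needs no tail or moment condition and
  no knowledge of $\opt$, and it uses $O((d+\ln(1/\delta))/\epsilon)$ samples,
  which is optimal. On the class of distributions for which \citet{dktz} obtained
  this risk by nonconvex optimization, we show that a linear program with a
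  fixed loss suffices. Finally, we prove that logistic regression attains
  risk $O(\opt\cdot\ln(1/\opt))$ under every isotropic log-concave marginal,
  without the radial Lipschitzness condition of \citet{ji}. This matches a known
  lower bound.
\end{abstract}

\section{Introduction}

We are given independent samples from a distribution $P$ on
$\R^d\times\{-1,+1\}$, and want a classifier that is almost as accurate as the
best homogeneous halfspace $x\mapsto\sign(\ip{\baru}{x})$. The zero-one risk of
this halfspace is denoted by $\opt$. Nothing is assumed about the labels, while
the marginal $P_x$ of the features is assumed to be ``well-behaved'': its
two-dimensional projections obey upper and lower density bounds.

The usual approach in practice is to minimize a convex function of the margin
$y\ip{w}{x}$. This cannot give risk $O(\opt)$. \citet{dktz} showed that it can incur
risk $\Omega(\opt\cdot\ln(1/\opt))$ under log-concave marginals, and
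$\Omega(\opt^{1-1/s})$ under marginals with polynomial tails of order $s>2$.
The known algorithms with risk $O(\opt+\epsilon)$ either solve a sequence of
adaptively chosen convex problems, whose length grows as the target risk
shrinks, or optimize a nonconvex objective.

\citet{ji} found that two convex phases come close. For well-behaved
sub-exponential marginals, logistic regression followed by a constrained
perceptron gives risk $O(\opt\cdot\ln(1/\opt)+\epsilon)$ from
$\widetilde{O}(d/\epsilon^2)$ samples; the logarithm disappears if $\|x\|$ is
bounded by a constant. They left open whether any constant number of convex
phases can give $O(\opt+\epsilon)$ in general. We answer this question, and also
sharpen their analysis of logistic regression, as follows.

\paragraph{An $O(\opt)$ upper bound for general well-behaved distributions.}
In Section~\ref{sec:sdp}, we give one semidefinite program whose variables
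include $O(\ln(1/\epsilon))$ weight vectors. In every near-optimal solution, one
of these vectors has risk $O(\opt+\epsilon)$, and such a vector can be picked out
by counting mistakes on held-out data. This improves \citep[Theorem 4.1]{ji} in
four ways. The factor $\ln(1/\opt)$ is removed, one phase replaces two, the
sub-exponential condition is dropped, and the sample size falls to
$O((d+\ln(1/\delta))/\epsilon)$. This many samples are necessary even for
Gaussian marginals without noise \citep{long,bl}. To our knowledge, no
polynomial-time algorithm of any kind was known to reach $O(\opt+\epsilon)$ under
our assumption, which does not even require $P_x$ to have a mean.

\paragraph{An $O(\opt)$ upper bound with a piecewise linear loss.}
The semidefinite program has terms of very different sizes, and must be solved
to quasi-polynomially small error. In Section~\ref{sec:lp}, we give a simpler
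program for the distributions considered by \citet{dktz}, which include all
isotropic log-concave ones and many with heavy tails. It minimizes a fixed
convex, piecewise linear, Lipschitz function of $O(\ln(1/\epsilon))$ margins.
It uses $O(d\ln(1/\delta)/\epsilon)$ samples and tolerates optimization error
$\epsilon^{O(1)}$, so one run of projected subgradient descent solves it. Thus
the lower bounds for convex losses of one margin do not extend to convex
programs with several margins. Both of our programs take polynomial time, but we
do not claim to improve on the running time of earlier stochastic gradient
methods.

\paragraph{A tight upper bound for logistic loss with log-concave marginals.}
For logistic regression itself, the best bound for general isotropic log-concave
marginals was $\widetilde{O}(\sqrt{\opt})$ \citep{frei}.
\citet[Theorem 3.4]{ji} proved an $\widetilde{O}(\opt)$ bound under a radial
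Lipschitzness condition; for Lipschitz densities it reads
$O(\opt\cdot\ln^3(1/\opt))$. That condition fails for the uniform distribution
on a cube. In Section~\ref{sec:log}, we prove the bound
$O(\opt\cdot\ln(1/\opt))$ for all isotropic log-concave marginals, matching the
lower bound of \citet{dktz}.

\subsection{Related work}

Under isotropic log-concave marginals, risk $\opt+\epsilon$ is attainable in
polynomial time for each fixed $\epsilon$ \citep{kkms}. In time polynomial in
both $d$ and $1/\epsilon$, \citet{kls} obtained
$\widetilde{O}(\opt^{1/3})+\epsilon$, and \citet{abl} obtained
$O(\opt)+\epsilon$ by minimizing hinge losses in a sequence of shrinking bands.
This method was extended to $s$-concave marginals by \citet{bz}. \citet{shen}
gave a version for log-concave marginals with $O(\ln(1/\epsilon))$ phases and
$\widetilde{O}(d/\epsilon)$ samples. The nonconvex method of \citet{dktz} uses
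$\widetilde{O}(d/\epsilon^4)$ samples, and allows heavy tails subject to
conditions that imply Assumption~\ref{cond:moment} below. Later work treats
halfspaces with a bias term, under Gaussian \citep{dktz22} and log-concave
\citep{zheng} marginals, as well as the uniform distribution on the hypercube
\citep{cksv}. These settings are outside our scope.

Several of our ingredients have earlier sources. Both programs imitate
margin-based localization \citep{bbz,abl}; what is new is a way to localize that
is jointly convex in the coarse and the fine classifier. The quadratic term in
Section~\ref{sec:sdp} is a dual form of the soft outlier removal that
\citet{abl} use against malicious noise. We pass from single directions to
positive semidefinite matrices by Gaussian averaging, as is done in robust mean
estimation \citep{dl}. Ranking objectives by rapidly decreasing weights is a
classical device \citep{sherali}. In Section~\ref{sec:lp}, the use of a linear
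constraint to keep the perceptron loss away from the origin follows \citet{ji},
and the vector defining the constraint is the output of the averaging algorithm
\citep{kkms,kls}. Section~\ref{sec:log} uses the risk decomposition of
\citet{ji} and replaces one of its three estimates.

\subsection{Notation}

We assume $d\ge2$. The Euclidean norm is $\|\cdot\|$, the angle between nonzero
vectors is $\varphi(\cdot,\cdot)$, and $(t)_+:=\max\{t,0\}$. Let
$\cR_{0-1}(w):=\pr(y\ne\sign(\ip{w}{x}))$, and let $\baru$ be a unit vector with
$\cR_{0-1}(\baru)=\opt$. An example is \emph{noisy} if
$y\ne\sign(\ip{\baru}{x})$, and \emph{clean} otherwise. We write $\hE$ and $\hpr$
for averages and frequencies over a sample of size $n$.

The target error and failure probability are $\epsilon,\delta\in(0,1/e)$, and
\[
  \eta:=\opt+\epsilon.
\]
All constants, including those in $O(\cdot)$, depend only on the parameters $U$
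and $R$ introduced below. The algorithms know $U$ and $R$, but not $\opt$. A risk
bound of $O(\eta)$ is trivial when $\eta$ exceeds a constant, so in proofs we may
take $\eta$ to be smaller than any given positive constant. We also rescale
$\delta$ by constant factors without comment.

\section{An $O(\opt)$ upper bound for general well-behaved distributions}
\label{sec:sdp}

The only assumption in this section is \citep[Assumption 3.2]{ji}.

\begin{assumption}\label{cond:well}
  For some $U,R>0$ and some $\sigma:\R_+\to\R_+$ with
  $\int_0^\infty\sigma(r)\,dr\le U$ and $\int_0^\infty r\sigma(r)\,dr\le U$, the
  following holds. The projection of $P_x$ onto each two-dimensional subspace has
  a density $p$, with $p(x)\le\sigma(\|x\|)$ everywhere and $p(x)\ge1/U$ for
  $\|x\|\le R$.
\end{assumption}

Isotropic log-concave distributions satisfy it with universal constants, and so
does the standard multivariate Cauchy distribution.

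We now describe the program. Let $K\ge1$, $T,s>0$ and $\gamma_0\in(0,1]$ be the
constants given in \eqref{eq:constants} below. Let $\gamma_j:=2^{-j}\gamma_0$ and
$k:=\lceil\log_2(1/\epsilon)\rceil$. Each level $0\le j\le k$ has a vector
$w_j\in\R^d$ and a symmetric matrix $M_j\in\R^{d\times d}$. With $w_{-1}:=0$, put
\begin{equation}\label{eq:Fj}
  F_j:=\hE\Big[\max\Big\{0,\ \ \gamma_j-y\ip{w_j}{x}-x^\top M_jx,\ \
  K\big(-y\ip{w_{j-1}}{x}-T\gamma_j\big)\Big\}\Big].
\end{equation}
Let $S:=1+K\hE[\|x\|]$ and $\lambda:=\epsilon^2/(2S)$. The program is
\begin{equation}\label{eq:sdp}
  \text{minimize}\quad\sum_{j=0}^k\lambda^jF_j
  \qquad\text{subject to}\quad
  \|w_j\|\le1,\quad M_j\succeq0,\quad\tr M_j\le s\gamma_j\quad(0\le j\le k).
\end{equation}
Each $F_j$ is an average of maxima of affine functions, so the program is jointly
convex in all variables.

The second entry in \eqref{eq:Fj} is a hinge loss, with a small budget for
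discounting examples that are unusually long in some direction. The third entry
performs the localization. If $w_{j-1}$ misclassifies an example by a wide margin,
then this entry attains the maximum, and the example has no influence on $w_j$.

After solving the program, we draw $n$ fresh examples and return the nonzero
$w_j$ that makes the fewest mistakes on them (or any unit vector if there is
none). We call this step \emph{validation}. Our main result is the following.

\begin{theorem}\label{thm:sdp}
  Suppose Assumption~\ref{cond:well} holds, and $n\ge C(d+\ln(1/\delta))/\epsilon$
  for a large enough constant $C$. Take any feasible point of \eqref{eq:sdp} whose
  value is within $\lambda^k\epsilon^2/2$ of the minimum. With probability
  $1-\delta$, validation returns a vector $\hw$ with
  \[
    \cR_{0-1}(\hw)=O(\opt+\epsilon).
  \]
\end{theorem}

The required accuracy amounts to $O(\ln(1/\epsilon)\ln(S/\epsilon))$ bits, and
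$\ln S$ is polynomially bounded in the bit length of the input. The ellipsoid
method therefore finds such a point in polynomial time.

The proof rests on a lemma about the examples near the decision boundary of
$\baru$. Let $\cN$ be the set of seminorms $\nu(x)=\E_g|\ip{g}{x}|$, where $g$ is
any random vector with $\E\|g\|\le1$. Taking mixtures shows that $\cN$ is convex.
It contains $\sum_i|\ip{z_i}{x}|$ whenever $\sum_i\|z_i\|\le1$. Taking $g$
Gaussian shows that it contains $\sqrt{2x^\top Mx/\pi}$ whenever $M\succeq0$ and
$\tr M\le1$. Fix the constants
\[
  q:=\frac{R}{6\pi U^2},\qquad L:=\max\Big\{\frac{24}{q^2},\frac{3U^2}{R^3}\Big\}.
\]

\begin{lemma}\label{lem:band}
  Under Assumption~\ref{cond:well}, there are constants $C,C_0,C_1\ge1$ and
  $c_1\in(0,1]$ such that if $n\ge C(d+\ln(1/\delta))/\epsilon$, then the following
  hold with probability $1-\delta$.
  \begin{enumerate}
    \item $\hpr(\noisy)\le2\eta$.
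    \item For all $b\in[C_0\eta,R/2]$, we have $\hpr(|\ip{\baru}{x}|\le b)\le C_1b$.
    \item For all $b\in[C_0\eta,R/2]$, all unit vectors $z\perp\baru$, and all
    $\nu\in\cN$, at least a $c_1b$ fraction of the sample satisfies
    \begin{equation}\label{eq:witness}
      0<y\ip{\baru}{x}\le b,\qquad y\ip{z}{x}\le-R/2,\qquad
      \nu(x)\le L,\qquad\|x\|\le L\sqrt d.
    \end{equation}
  \end{enumerate}
\end{lemma}

The examples in \eqref{eq:witness} are clean, and they penalize any classifier
that tilts from $\baru$ towards $z$. Since the statement is uniform in $\nu$, we
may choose $\nu$ after seeing the solution of the program. The lemma is proved in
Appendix~\ref{app:sdp}, together with the following consequence.

\begin{lemma}\label{lem:validation}
  Under the conditions of Lemma~\ref{lem:band}, suppose a list of vectors contains
  a nonzero $w$ with $\varphi(w,\baru)=O(\eta)$. Then with probability $1-\delta$,
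  validation on this list returns $\hw$ with $\cR_{0-1}(\hw)=O(\eta)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sdp}}

We work on the event of Lemma~\ref{lem:band}, and set
\begin{equation}\label{eq:constants}
  K:=\frac{48C_1}{c_1},\qquad T:=\frac{2KL}{R},\qquad s:=\frac{1}{16L^2},\qquad
  \gamma_0:=\min\Big\{1,\frac{2R}{K}\Big\}.
\end{equation}
Fix a point $(w_j,M_j)_{j\le k}$ as in the theorem, and define
\[
  f_j(x,y):=K\big(-y\ip{w_{j-1}}{x}-T\gamma_j\big)_+,\qquad
  V_j(w,M):=\hE\Big[\big(\gamma_j-y\ip{w}{x}-x^\top Mx-f_j\big)_+\Big].
\]
Then $F_j=\hE[f_j]+V_j(w_j,M_j)$. Changing $(w_j,M_j)$ affects only $F_j$ and
$F_{j+1}$, and $0\le F_{j+1}\le S$ on the feasible set. Near-optimality therefore
gives, for every pair $(w,M)$ that is feasible at level $j$,
\begin{equation}\label{eq:level}
  V_j(w_j,M_j)\le V_j(w,M)+\lambda S+\epsilon^2/2=V_j(w,M)+\epsilon^2.
\end{equation}

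Write $w_j=a_j\baru+\Delta_jz_j$, where $\Delta_j\ge0$ and $z_j\perp\baru$ is a
unit vector. We call level $j$ \emph{accurate} if
\[
  a_j\ge\frac1K\qquad\text{and}\qquad\Delta_j\le\frac{K\gamma_j}{2R}.
\]
Let $C_*\ge2C_0$ be a large enough constant. The next two lemmas show that
accuracy passes from each level to the next, as long as $\gamma_j\ge C_*\eta$.

\begin{lemma}\label{lem:sdp_upper}
  Suppose $\gamma_j\ge C_*\eta$, and either $j=0$ or level $j-1$ is accurate. Then
  $V_j(w_j,M_j)\le3C_1\gamma_j^2$.
\end{lemma}
\begin{proof}
  Write $\gamma:=\gamma_j$. We apply \eqref{eq:level} with $w=\baru$ and
  $M=s\gamma zz^\top$, where $z:=z_{j-1}$ if $j\ge1$ and $z:=\baru$ if $j=0$. A
  clean example contributes at most $\gamma\1_{|\ip{\baru}{x}|\le\gamma}$ to
  $V_j(\baru,M)$, so the clean examples contribute at most $C_1\gamma^2$ in total.

  For a noisy example, let $m:=-y\ip{\baru}{x}\ge0$ and $t:=|\ip{z}{x}|$. If
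  $j\ge1$, then $Ka_{j-1}\ge1$ and $\Delta_{j-1}\le K\gamma/R$, and hence
  \[
    f_j\ge K(a_{j-1}m-\Delta_{j-1}t-T\gamma)\ge m-\gamma\big(K^2t/R+KT\big).
  \]
  It follows that
  \[
    \gamma+m-s\gamma t^2-f_j\le\gamma\Big(1+KT+\frac{K^2t}{R}-st^2\Big)
    \le\gamma\Big(1+KT+\frac{K^4}{4sR^2}\Big).
  \]
  If $j=0$, then $t=m$ and $\gamma+m-s\gamma m^2\le\gamma(1+1/(4s\gamma_0^2))$.
  In both cases each noisy example contributes $O(\gamma)$, however large its norm
  is. The noisy examples thus contribute $O(\eta\gamma)$ in total, which is at most
  $\gamma^2$ for large enough $C_*$. Since also $\epsilon^2\le\gamma^2$, we get
  $V_j(w_j,M_j)\le(C_1+2)\gamma^2\le3C_1\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:sdp_lower}
  Under the conditions of Lemma~\ref{lem:sdp_upper}, level $j$ is accurate.
\end{lemma}
\begin{proof}
  Write $\gamma:=\gamma_j$, and let $z_{-1}:=0$. We use Lemma~\ref{lem:band} with
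  $b:=K\gamma/4\in[C_0\eta,R/2]$, with $z:=z_j$, and with the following member of
  $\cN$:
  \[
    \nu(x):=\frac12|\ip{z_{j-1}}{x}|+\frac12\sqrt{\frac{2x^\top M_jx}{\pi s\gamma}}.
  \]
  Consider an example satisfying \eqref{eq:witness}. From $\nu(x)\le L$ we get
  $x^\top M_jx\le2\pi L^2s\gamma\le\gamma/2$. If $j\ge1$, we also get
  $-y\ip{w_{j-1}}{x}\le2L\Delta_{j-1}\le T\gamma$, so $f_j=0$; and $f_0=0$ always.
  The example therefore contributes at least $\gamma/2-(a_j)_+b+R\Delta_j/2$ to
  $V_j(w_j,M_j)$.

  Such examples make up at least a $c_1b=12C_1\gamma$ fraction of the sample, and
  all contributions are nonnegative. Lemma~\ref{lem:sdp_upper} now implies
  \[
    \frac\gamma2-\frac{K(a_j)_+\gamma}{4}+\frac{R\Delta_j}{2}\le\frac\gamma4,
    \qquad\text{that is,}\qquad 1+\frac{2R\Delta_j}{\gamma}\le K(a_j)_+.
  \]
  This gives $a_j\ge1/K$. As $a_j\le1$, it also gives $\Delta_j\le K\gamma/(2R)$.
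\end{proof}

To finish, we may assume $\gamma_0\ge C_*\eta$. Let $J$ be the last index with
$\gamma_J\ge C_*\eta$. Then $J<k$, because $\gamma_k\le\epsilon$, and
$\gamma_J<2C_*\eta$. By induction level $J$ is accurate, so
$\varphi(w_J,\baru)\le\Delta_J/a_J\le K^2\gamma_J/(2R)=O(\eta)$.
Lemma~\ref{lem:validation} completes the proof of Theorem~\ref{thm:sdp}.

\section{An $O(\opt)$ upper bound with a piecewise linear loss}\label{sec:lp}

In \eqref{eq:sdp}, the ratio $\lambda$ is so small that the levels are in effect
optimized in order of priority. We now show that under a mild moment condition,
the matrices can be removed and $\lambda$ can be a constant.

\begin{assumption}\label{cond:moment}
  The function $\sigma$ in Assumption~\ref{cond:well} satisfies
  $\int_0^\infty r^2\sigma(r)\,dr\le U$, and $\E[\ip{z}{x}^2]\le U$ for every unit
  vector $z$.
\end{assumption}

Every distribution that is well-behaved in the sense of
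\citet[Definition 1.2]{dktz} satisfies Assumptions~\ref{cond:well}
and~\ref{cond:moment}, after enlarging $U$.

The symbols $\lambda$, $k$, $f_j$ and $V_j$ are defined afresh in this section.
Given $\lambda\in(0,1/16]$, let $\tau_j:=(1-\lambda)^j$, and let $k$ be the first
index with $\tau_k\le\epsilon$. Define $\ell:\R^{k+1}\to\R_+$ by
\begin{equation}\label{eq:loss}
  \ell(m_0,\ldots,m_k):=\sum_{j=0}^k\lambda^j\max\{m_j,f_j\},
  \qquad\text{where}\quad f_0:=0,\quad f_{j+1}:=2\max\{f_j,\,m_j-\tau_j\}.
\end{equation}
By induction, $f_j$ is nonnegative, convex, piecewise linear, nondecreasing in each
coordinate, and $2^j$-Lipschitz in the maximum norm. Hence $\ell$ is convex and
$2$-Lipschitz. Its first term is the perceptron loss.

We discard very long examples by setting $\tx:=x\1_{\|x\|\le L\sqrt d}$. Let
$\hmu:=\hE[y\tx]$ and $\cD:=\{w\in\R^d:\ip{w}{\hmu}=1\}$. The program is
\begin{equation}\label{eq:lp}
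  \text{minimize}\quad\hE\Big[\ell\big(-y\ip{w_0}{\tx},\ldots,-y\ip{w_k}{\tx}\big)\Big]
  \qquad\text{subject to}\quad w_0,\ldots,w_k\in\cD.
\end{equation}
With a slack variable for each maximum, this is a linear program with
$O((n+d)k)$ variables and constraints.

\begin{theorem}\label{thm:lp}
  Suppose Assumptions~\ref{cond:well} and~\ref{cond:moment} hold. Let $\lambda$ be
  a small enough constant, and let $n\ge Cd\ln(1/\delta)/\epsilon$ for a large
  enough constant $C$. Take any feasible point of \eqref{eq:lp} whose value is
  within $\lambda^k\epsilon^2=\epsilon^{O(1)}$ of the minimum. With probability
  $1-\delta$, validation returns a vector $\hw$ with
  \[
    \cR_{0-1}(\hw)=O(\opt+\epsilon).
  \]
\end{theorem}

The proof is unchanged if we add the constraints $\|w_j\|\le A$, where $A$ is the
constant in Lemma~\ref{lem:sample} below. The objective is $2L\sqrt d$-Lipschitz,
so projected subgradient descent then reaches the required accuracy in
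$d\cdot\epsilon^{-O(1)}$ iterations. The exponent depends on $U$ and $R$.

\subsection{Proof of Theorem~\ref{thm:lp}}

We need three more properties of the sample, which are proved in
Appendix~\ref{app:lp}.

\begin{lemma}\label{lem:sample}
  Under Assumptions~\ref{cond:well} and~\ref{cond:moment}, there are constants
  $A,C\ge1$ and $c>0$ with the following property. Fix $\kappa\in(0,1]$. If
  $\eta\le c$ and $n\ge Cd\ln(1/\delta)/\epsilon$, then the following hold with
  probability $1-\delta$.
  \begin{enumerate}
    \item $\|\hmu\|\le A$ and $\ip{\baru}{\hmu}\ge1/A$.
    \item $\hE[\1_\noisy|\ip{\baru}{\tx}|]\le A\sqrt\eta$.
    \item For all $v\in\R^d$ with $\|v\|\le1/2$,
    \[
      \hE\Big[\1_\noisy\big(\kappa|\ip{v}{\tx}|-|\ip{\baru+v}{\tx}|\big)_+\Big]
      \le A\kappa^2\|v\|^2+\sqrt\eta\,(\|v\|+\eta)^{3/2}.
    \]
  \end{enumerate}
\end{lemma}

Let $\kappa:=16\lambda$. We work on the events of Lemmas~\ref{lem:band}
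and~\ref{lem:sample}. Let $u^*:=\baru/\ip{\baru}{\hmu}\in\cD$, so that
$1/A\le\|u^*\|\le A$. Fix $(w_j)_{j\le k}$ as in the theorem. For each example, let
$m_j:=-y\ip{w_j}{\tx}$, and let $f_j$ be given by \eqref{eq:loss}. Define
\[
  V_j(w):=\hE\big[(-y\ip{w}{\tx}-f_j)_+\big],\qquad r_j:=\|w_j-u^*\|,\qquad
  e_j:=\sqrt\eta\,\tau_j^{3/2}.
\]
Our aim is to show that $V_j(w_j)$ and $r_j^2$ are $O(e_j)$ until $\tau_j$ reaches
the order of $\eta$. The first step shows that the later levels cost $w_j$ only a
small multiplicative factor.

\begin{lemma}\label{lem:row}
  For all $j\le k$ and $w\in\cD$, we have $V_j(w_j)\le(1+4\lambda)V_j(w)+\epsilon^2$.
\end{lemma}
\begin{proof}
  Replace $w_j$ by $w$. For a given example, let $m':=-y\ip{w}{\tx}$,
  $h:=\max\{m_j,f_j\}$ and $h':=\max\{m',f_j\}$. The terms of $\ell$ before the
  $j$-th are unchanged. If $m'\le m_j$, then the terms after the $j$-th do not
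  increase. If $m'>m_j$, then $f_{j+1}$ increases by at most $2(h'-h)$, because
  $t\mapsto\max\{t,f_j\}-\max\{t-\tau_j,f_j\}$ is nondecreasing. Consequently
  $f_{j+i}$ increases by at most $2^i(h'-h)\le2^i(h'-f_j)$. Since
  $\sum_{i\ge1}(2\lambda)^i\le4\lambda$, in both cases the change in $\ell$ is at
  most
  \[
    \lambda^j\big(h'-h+4\lambda(h'-f_j)\big)
    =\lambda^j\big((1+4\lambda)(m'-f_j)_+-(m_j-f_j)_+\big).
  \]
  By near-optimality, the average change is at least
  $-\lambda^k\epsilon^2\ge-\lambda^j\epsilon^2$.
\end{proof}

Next we bound $V_j$ from below. Any earlier level can make $f_j$ positive, and so
hide a clean example from level $j$. We therefore need the errors of all earlier
levels to be small in total.

\begin{lemma}\label{lem:growth}
  There is a constant $G\ge1$, independent of $\lambda$, such that if
  $\sum_{i<j}r_i/\tau_i\le1/L$, then
  \[
    \min\{r_j,1\}^2\le G\big(V_j(w_j)+\eta^2\big).
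  \]
\end{lemma}
\begin{proof}
  Write $r:=r_j$ and $w_j-u^*=\alpha\baru+\Delta z$, where $\Delta\ge0$ and
  $z\perp\baru$ is a unit vector. Since $\ip{w_j-u^*}{\hmu}=0$, we have
  $|\alpha|/A\le A\Delta$, and thus $r\le2A^2\Delta$. Let
  $b:=R\min\{r,1\}/(16A^3)$. If $b<C_0\eta$, then the claim holds with
  $G\ge(16A^3C_0/R)^2$.

  Otherwise, apply Lemma~\ref{lem:band} with $b$, $z$ and
  $\nu(x):=L\sum_{i<j}|\ip{w_i-u^*}{x}|/\tau_i$, which lies in $\cN$ by assumption.
  An example satisfying \eqref{eq:witness} has $\tx=x$ and
  $m_i\le|\ip{w_i-u^*}{x}|\le\tau_i$ for all $i<j$, so $f_j=0$. Using
  $\|w_j\|\le A+r$ and $(A+r)\min\{r,1\}\le2Ar$, we also have
  \[
    m_j\ge\frac{R\Delta}{2}-(A+r)b\ge\frac{Rr}{4A^2}-\frac{Rr}{8A^2}=\frac{Rr}{8A^2}.
  \]
  Hence $V_j(w_j)\ge c_1bRr/(8A^2)\ge c_1R^2\min\{r,1\}^2/(128A^5)$.
\end{proof}

Lastly, we exhibit a good candidate for level $j+1$. We move only a $\kappa$
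fraction of the way from $w_j$ to $u^*$. The gain on the clean examples is then
linear in $\kappa$, while the main loss on the noisy examples is quadratic in
$\kappa$.

\begin{lemma}\label{lem:progress}
  Suppose $j<k$, $r_j\le\tau_j/(2A)$ and $\eta\le\tau_j/2$. Then
  $w:=(1-\kappa)w_j+\kappa u^*$ satisfies
  \[
    V_{j+1}(w)\le(1-\kappa)V_j(w_j)+A^2\kappa^2r_j^2+(A+4)e_j.
  \]
\end{lemma}
\begin{proof}
  Let $m':=-y\ip{w}{\tx}$. On a clean example, $m'\le(1-\kappa)m_j$ and
  $f_{j+1}\ge f_j\ge0$, so $(m'-f_{j+1})_+\le(1-\kappa)(m_j-f_j)_+$. The clean
  examples thus contribute at most $(1-\kappa)V_j(w_j)$.

  On every example, $f_{j+1}\ge2(m_j)_+-2\tau_j$, and so
  $m_j-f_{j+1}\le2\tau_j-|m_j|$. With $v:=(w_j-u^*)/\|u^*\|$, this gives
  \[
    (m'-f_{j+1})_+\le2\tau_j+\big(\kappa|\ip{w_j-u^*}{\tx}|-|m_j|\big)_+
    =2\tau_j+\|u^*\|\big(\kappa|\ip{v}{\tx}|-|\ip{\baru+v}{\tx}|\big)_+.
  \]
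  Here $\|v\|\le Ar_j\le\tau_j/2$. By Lemmas~\ref{lem:band} and~\ref{lem:sample},
  the noisy examples contribute at most $4\eta\tau_j+A^2\kappa^2r_j^2+Ae_j$.
  Finally, $\eta\tau_j\le e_j$.
\end{proof}

We can now prove Theorem~\ref{thm:lp}. Choose $\lambda$ so that
$\kappa=16\lambda\le1/(2A^2G)$, and let
\[
  C_2:=\max\Big\{2A^2+1,\frac{2A+11}{2\lambda}\Big\},\qquad C_3:=G(C_2+1),\qquad
  C_*:=C_3^2\max\Big\{\frac{4L}{\lambda},2A\Big\}^4.
\]
We may assume $C_*\eta\le1$. We show by induction that every $j$ with
$\tau_j\ge C_*\eta$ satisfies
\begin{equation}\label{eq:induction}
  V_j(w_j)\le C_2e_j,\qquad r_j^2\le G\big(V_j(w_j)+\eta^2\big)\le C_3e_j,\qquad
  r_j\le\frac{\tau_j}{2A}.
\end{equation}
Note that every such $j$ has $j<k$ and $\epsilon^2\le\eta^2\le e_j$.

We start with the first bound. For $j=0$, Lemmas~\ref{lem:sample}
and~\ref{lem:row} give $V_0(w_0)\le2V_0(u^*)+\epsilon^2\le(2A^2+1)e_0$. For
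$j\ge1$, write $V:=V_{j-1}(w_{j-1})$. The induction hypothesis and the choice of
$\kappa$ give $A^2\kappa^2r_{j-1}^2\le\kappa V/2+e_{j-1}$. Then
Lemmas~\ref{lem:row} and~\ref{lem:progress} imply
\begin{align*}
  V_j(w_j)&\le(1+4\lambda)\big((1-8\lambda)V+(A+5)e_{j-1}\big)+\epsilon^2\\
  &\le(1-4\lambda)V+(2A+11)e_{j-1}\le(1-2\lambda)C_2e_{j-1}\le C_2e_j.
\end{align*}

We turn to the other two bounds. For $i<j$, the induction hypothesis gives
$r_i/\tau_i\le\sqrt{C_3}\,(\eta/\tau_i)^{1/4}$, and therefore
\[
  \sum_{i<j}\frac{r_i}{\tau_i}
  \le\frac{\sqrt{C_3}}{C_*^{1/4}}\sum_{i\ge1}(1-\lambda)^{i/4}
  \le\frac{4\sqrt{C_3}}{\lambda C_*^{1/4}}\le\frac1L.
\]
Lemma~\ref{lem:growth} now yields
\[
  \min\{r_j,1\}^2\le G\big(V_j(w_j)+\eta^2\big)\le C_3e_j
  \le\frac{C_3\tau_j^2}{\sqrt{C_*}}\le\frac{\tau_j^2}{4A^2}<1,
\]
which completes the proof of \eqref{eq:induction}.

Let $J$ be the last index with $\tau_J\ge C_*\eta$. Then $\tau_J\le2C_*\eta$ and
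$\|w_J-u^*\|\le\tau_J\|u^*\|/2$. Hence $w_J\ne0$ and
$\varphi(w_J,\baru)\le\arcsin(\tau_J/2)=O(\eta)$, and Theorem~\ref{thm:lp} follows
from Lemma~\ref{lem:validation}.

\section{A tight upper bound for logistic loss with log-concave marginals}
\label{sec:log}

Let $\llog(t):=\ln(1+e^{-t})$ and $\cRlog(w):=\E[\llog(y\ip{w}{x})]$.
\citet[Theorem 2.1]{ji} constructed a well-behaved distribution on which the
minimizer of $\cRlog$ has zero-one risk $\Omega(\sqrt{\opt})$. Its density jumps
across the decision boundary. A log-concave density may have jumps too, but they
turn out to be harmless.

\begin{theorem}\label{thm:log}
  Suppose $P_x$ is isotropic log-concave and $\opt\in(0,1/e)$. Then the global
  minimizer $w^*$ of $\cRlog$ satisfies
  \[
    \cR_{0-1}(w^*)=O\big(\opt\cdot\ln(1/\opt)\big),
  \]
  with a universal constant.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:log}}

Each two-dimensional projection of $P_x$ has a log-concave density $p$, and there
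are universal constants $U\ge1$ and $R>0$ such that $p(x)\le Ue^{-\|x\|/U}$
everywhere and $p(x)\ge1/U$ for $\|x\|\le R$ \citep{lv,klt}. In particular, $P_x$
is sub-exponential and satisfies Assumption~\ref{cond:well} with universal
constants.

Let $\xi:=\opt\cdot\ln(1/\opt)$ and $H(w):=\E[\llog(|\ip{w}{x}|)]$. We use two
results of \citet{ji} for such distributions, neither of which needs radial
Lipschitzness. First, by their Lemmas 3.11 and C.12, there are constants $c,C>0$
such that every $w$ with $\|w\|=\rho>0$ and $\varphi(w,\baru)=\varphi$ satisfies
\begin{equation}\label{eq:decomp}
  \cRlog(w)-\cRlog(\rho\baru)\ge c\rho\varphi^2-C\rho\varphi\xi+H(w)-H(\rho\baru).
\end{equation}
Second, by their Lemma C.4, $\|w^*\|=\Omega(1/\sqrt\xi)$ whenever $\xi$ is below a
constant, which we may assume. It remains to control how $H$ changes under
rotations.

\begin{lemma}\label{lem:rotate}
  If $P_x$ is isotropic log-concave and $\|w\|=\|w'\|=\rho>0$, then
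  $|H(w)-H(w')|=O(\varphi(w,w')/\rho)$.
\end{lemma}
\begin{proof}
  In a plane containing $w$ and $w'$, let $v_\theta$ be the unit vector at angle
  $\theta$. It suffices to show that $|\frac{d}{d\theta}H(\rho v_\theta)|=O(1/\rho)$.
  Fix $\theta$, and let $p$ be the density of
  $(x_1,x_2):=(\ip{v_\theta}{x},\ip{v_{\theta+\pi/2}}{x})$. Define
  \[
    g_\pm(t):=\int_\R(\pm x_2)_+\,p(t,x_2)\,dx_2,\qquad g:=g_+-g_-.
  \]
  The function $\psi(t):=\llog(\rho|t|)$ is even and Lipschitz, with
  $|\psi'(t)|\le\rho e^{-\rho|t|}$ for $t\ne0$. By dominated convergence,
  \begin{equation}\label{eq:derivative}
    \Big|\frac{d}{d\theta}H(\rho v_\theta)\Big|=\big|\E[\psi'(x_1)x_2]\big|
    \le\int_0^\infty\rho e^{-\rho t}\,|g(t)-g(-t)|\,dt.
  \end{equation}

  We claim that $|g_\pm(t)-g_\pm(-t)|=O(t)$ for $t>0$. The upper bound on $p$
  gives $g_\pm=O(1)$, which settles the case $t>R/2$. For $t\le R/2$, let
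  $\beta:=2t/(R+t)\in(0,1)$, so that
  $(t,(1-\beta)x_2)=(1-\beta)(-t,x_2)+\beta(R,0)$. Log-concavity and $p\le U$ give
  \[
    p\big(t,(1-\beta)x_2\big)\ge p(-t,x_2)^{1-\beta}p(R,0)^\beta
    \ge U^{-2\beta}p(-t,x_2).
  \]
  Multiplying by $(\pm x_2)_+$ and integrating, we obtain
  \[
    g_\pm(t)\ge(1-\beta)^2U^{-2\beta}g_\pm(-t)\ge g_\pm(-t)-O(t).
  \]
  The same argument with $(-R,0)$ in place of $(R,0)$ exchanges the roles of $t$
  and $-t$, which proves the claim. The right side of \eqref{eq:derivative} is
  therefore $O(\int_0^\infty\rho te^{-\rho t}\,dt)=O(1/\rho)$.
\end{proof}

Now take $w=w^*$ in \eqref{eq:decomp}. The left side is at most $0$, so
Lemma~\ref{lem:rotate} gives $c\rho\varphi^2\le C\rho\varphi\xi+O(\varphi/\rho)$.
Hence $\varphi=O(\xi+1/\rho^2)=O(\xi)$, and Theorem~\ref{thm:log} follows from
item~1 of Lemma~\ref{lem:planar}.

\section{Open problems}

Both of our programs use $O(\ln(1/\epsilon))$ weight vectors, whereas a convex
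loss of one margin cannot give risk $O(\opt)$. We do not know whether a convex
loss of a constant number of margins can.

The other questions concern efficiency. Can the accuracy required in
Theorem~\ref{thm:sdp} be relaxed to $\epsilon^{O(1)}$ without
Assumption~\ref{cond:moment}? Is there an algorithm with the guarantee of
Theorem~\ref{thm:sdp} whose running time is nearly linear in the size of the
sample?

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2017)]{abl}
P.~Awasthi, M.-F. Balcan, and P.~M. Long.
The power of localization for efficiently learning linear separators with noise.
\emph{Journal of the ACM}, 63(6), 2017.

\bibitem[Balcan et~al.(2007)]{bbz}
M.-F. Balcan, A.~Broder, and T.~Zhang.
Margin based active learning. In \emph{COLT}, 2007.

\bibitem[Balcan and Long(2013)]{bl}
M.-F. Balcan and P.~M. Long.
Active and passive learning of linear separators under log-concave distributions.
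In \emph{COLT}, 2013.

\bibitem[Balcan and Zhang(2017)]{bz}
M.-F. Balcan and H.~Zhang.
Sample and computationally efficient learning algorithms under $s$-concave
distributions. In \emph{NeurIPS}, 2017.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chandrasekaran et~al.(2025)]{cksv}
G.~Chandrasekaran, A.~R. Klivans, K.~Stavropoulos, and A.~Vasilyan.
A fully polynomial-time algorithm for robustly learning halfspaces over the
hypercube. arXiv:2511.07244, 2025.

\bibitem[Depersin and Lecu\'e(2022)]{dl}
J.~Depersin and G.~Lecu\'e.
Robust sub-Gaussian estimation of a mean vector in nearly linear time.
\emph{Annals of Statistics}, 50(1), 2022.

\bibitem[Diakonikolas et~al.(2020)]{dktz}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Non-convex SGD learns halfspaces with adversarial label noise.
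In \emph{NeurIPS}, 2020. arXiv:2006.06742.

\bibitem[Diakonikolas et~al.(2022)]{dktz22}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning general halfspaces with adversarial label noise via online gradient
descent. In \emph{ICML}, 2022.

\bibitem[Frei et~al.(2021)]{frei}
S.~Frei, Y.~Cao, and Q.~Gu.
Agnostic learning of halfspaces with gradient descent via soft margins.
In \emph{ICML}, 2021.

\bibitem[Ji et~al.(2022)]{ji}
Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale, and S.~Karp.
Agnostic learnability of halfspaces via logistic loss. In \emph{ICML}, 2022.
Statement numbers refer to arXiv:2201.13419.

\bibitem[Kalai et~al.(2008)]{kkms}
A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio.
Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6), 2008.

\bibitem[Klivans et~al.(2009a)]{kls}
A.~R. Klivans, P.~M. Long, and R.~A. Servedio.
Learning halfspaces with malicious noise. \emph{JMLR}, 10, 2009.

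\bibitem[Klivans et~al.(2009b)]{klt}
A.~R. Klivans, P.~M. Long, and A.~K. Tang.
Baum's algorithm learns intersections of halfspaces with respect to log-concave
distributions. In \emph{RANDOM}, 2009.

\bibitem[Long(1995)]{long}
P.~M. Long.
On the sample complexity of PAC learning half-spaces against the uniform
distribution. \emph{IEEE Transactions on Neural Networks}, 6(6), 1995.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem[Shen(2021)]{shen}
J.~Shen.
On the power of localized perceptron for label-optimal learning of halfspaces with
adversarial noise. In \emph{ICML}, 2021. arXiv:2012.10793.

\bibitem[Sherali(1982)]{sherali}
H.~D. Sherali.
Equivalent weights for lexicographic multi-objective programs: characterizations
and computations. \emph{European Journal of Operational Research}, 11(4), 1982.

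\bibitem[Zheng(2026)]{zheng}
Z.~Zheng.
Proper agnostic learning of affine halfspaces under log-concave marginals.
arXiv:2611.04344, 2026.

\end{thebibliography}

\appendix

\section{Technical lemmas}

Besides Chernoff bounds, we use three standard facts
\citep[Chapters 6, 11 and 13]{blm}: the expected uniform deviation of a VC class,
symmetrization followed by contraction, and the bounded differences inequality.

\begin{lemma}\label{lem:standard}
  Let $X_1,\ldots,X_N$ be i.i.d.
  \begin{enumerate}
    \item For a class of events of VC dimension $O(d)$, the largest difference
    between frequency and probability has expectation $O(\sqrt{d/N})$.
    \item Suppose $X_i\in\R^d$ and $\|X_i\|\le B$. Let $g_v(x)=\psi_x(\ip{v}{x})$,
    where each $\psi_x$ is $\beta$-Lipschitz and $\psi_x(0)=0$. Then
    $\E\sup_{\|v\|\le r}\sum_i\big(g_v(X_i)-\E g_v(X_i)\big)\le2\beta rB\sqrt N$.
    \item If changing one $X_i$ changes $Z=Z(X_1,\ldots,X_N)$ by at most $a$, then
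    $Z\le\E Z+a\sqrt{Nt/2}$ with probability at least $1-e^{-t}$.
  \end{enumerate}
\end{lemma}

We also need some two-dimensional estimates. The first is
\citep[Lemma 3.13]{ji}, which goes back to \citet{dktz}.

\begin{lemma}\label{lem:planar}
  Suppose Assumption~\ref{cond:well} holds. Let $w\ne0$, let $z$ be a unit vector,
  let $0<b\le R/2$, and let $B_b:=\{x:|\ip{\baru}{x}|\le b\}$.
  \begin{enumerate}
    \item $\cR_{0-1}(w)\le\opt+2U\varphi(w,\baru)$.
    \item $\pr(B_b)\le2\pi Ub$ and $\E[\1_{B_b}|\ip{z}{x}|]\le2\pi Ub$.
    \item If $z\perp\baru$, then $E_z:=\{x:0<\ip{\baru}{x}\le b,\ \ip{z}{x}\le-R/2\}$
    has probability at least $Rb/(3U)$.
    \item Under Assumption~\ref{cond:moment},
    $\E[(|\ip{v}{x}|-|\ip{w}{x}|)_+]\le2\pi U\|v\|^2/\|w\|$ for all $v\in\R^d$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In each item we use polar coordinates in a plane containing the two vectors
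  involved. For item~1, the two halfspaces disagree on a set of angles of measure
  $2\varphi(w,\baru)$, and $\int r\sigma(r)\,dr\le U$.

  For $a\ge0$, the set $\{\theta\in[0,2\pi):|\cos\theta|\le a\}$ has measure
  $4\arcsin(\min\{a,1\})\le2\pi a$. Taking $a=b/r$ bounds the two quantities in
  item~2 by $2\pi b\int\sigma(r)\,dr$ and $2\pi b\int r\sigma(r)\,dr$.

  For item~3, the rectangle $(0,b]\times[-5R/6,-R/2]$ has area $Rb/3$ and lies in
  the disk of radius $R$.

  For item~4, place $w$ at angle $0$. The integrand is at most $r\|v\|$, and it
  vanishes unless $|\cos\theta|\le\|v\|/\|w\|$. The expectation is thus at most
  $2\pi(\|v\|^2/\|w\|)\int r^2\sigma(r)\,dr$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:sdp}}\label{app:sdp}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
  By a Chernoff bound, item~1 fails with probability at most $e^{-\eta n/3}$. Let
  $C_0:=\max\{2,96U/(Rq)\}$. We first consider the grid of values $b=2^{-i}R/2$,
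  with $i\ge0$, that satisfy $b\ge C_0\eta/2$.

  Fix such a $b$, and let $p_b:=\pr(B_b)$. By Lemma~\ref{lem:planar}, we have
  $Rb/(3U)\le p_b\le2\pi Ub$, and
  \[
    \pr(E_z\mid B_b)\ge q\quad\text{for unit }z\perp\baru,\qquad
    \E\big[|\ip{z}{x}|\bigm|B_b\big]\le1/q\quad\text{for all unit }z.
  \]
  Since $\|x\|=\sqrt{\pi/2}\,\E_g|\ip{g}{x}|$ for a standard Gaussian vector $g$, it
  follows that $\E[\|x\|\mid B_b]\le2\sqrt d/q$.

  Let $N$ be the number of examples in $B_b$. With probability at least
  $1-2e^{-np_b/8}$, we have $np_b/2\le N\le2np_b$. Condition on which examples lie
  in $B_b$, with $N$ in this range. These examples are i.i.d.\ from
  $P(\cdot\mid B_b)$; let $Q$ be their empirical distribution. Define
  \[
    Z:=\sup_{z\perp\baru,\ \|z\|=1}\big(q-Q(E_z)\big)
    +\sup_{\nu\in\cN}Q\big(\|x\|>L\sqrt d\ \text{ or }\ \nu(x)>L\big).
  \]
  Each $E_z$ is the intersection of a fixed set with a halfspace, so the first
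  supremum has expectation at most $O(\sqrt{d/N})$. For the second, let
  $\tx:=x\1_{\|x\|\le L\sqrt d}$. The definition of $\cN$ gives
  $\E_Q[\nu(\tx)]\le\sup_{\|z\|\le1}\E_Q|\ip{z}{\tx}|$ for every $\nu\in\cN$. By
  Markov's inequality, the second supremum is thus at most
  \[
    Q\big(\|x\|>L\sqrt d\big)+\frac1L\sup_{\|z\|\le1}\E_Q|\ip{z}{\tx}|.
  \]
  By Markov's inequality again and item~2 of Lemma~\ref{lem:standard}, this has
  expectation at most $2/(qL)+1/(qL)+2\sqrt{d/N}$. We have $L\ge24/q^2$ and
  $N=\Omega(n\epsilon)$, so $\E Z\le q/4$ when $C$ is large enough. Changing one
  example changes $Z$ by at most $2/N$. Hence $Z\le q/2$ with probability at least
  $1-e^{-q^2N/32}$.

  On this event, for all $z$ and $\nu$, the examples in $E_z$ with $\nu(x)\le L$ and
  $\|x\|\le L\sqrt d$ form at least a $qN/(2n)\ge Rqb/(12U)$ fraction of the whole
  sample. The clean ones among them have $y=1$, and so satisfy \eqref{eq:witness}.
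  Since $2\eta\le4b/C_0\le Rqb/(24U)$, item~1 shows that the clean ones form at
  least a $Rqb/(24U)$ fraction.

  The failure probability at $b$ is at most $3e^{-\Omega(nb)}$. The grid values are
  at least $\epsilon$ and increase geometrically, so these probabilities sum to at
  most $\delta/2$ when $C$ is large enough. Finally, for a general
  $b\in[C_0\eta,R/2]$, round $b$ up to the grid for item~2, and down to the grid for
  item~3. This proves the lemma with $C_1:=\max\{1,8\pi U\}$ and
  $c_1:=\min\{1,Rq/(48U)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:validation}]
  By Lemma~\ref{lem:planar}, $\cR_{0-1}(w)\le a\eta$ for a constant $a\ge1$. With
  probability $1-\delta$, the fresh sample satisfies Lemma~\ref{lem:band}, and $w$
  errs on at most a $2a\eta$ fraction of it. The same bound then holds for $\hw$.

  Write $\hw/\|\hw\|=\baru\cos\varphi+z\sin\varphi$, where $\varphi\in[0,\pi]$ and
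  $z\perp\baru$ is a unit vector. Let $b:=\max\{C_0,3a/c_1\}\eta$; we may assume
  $b\le R/2$. Since $c_1b>2a\eta$, some example satisfying \eqref{eq:witness} with
  $\nu=0$ is classified correctly by $\hw$. For this example,
  \[
    \frac R2\sin\varphi\le y\ip{\baru}{x}\cos\varphi,\qquad 0<y\ip{\baru}{x}\le b.
  \]
  This forces $\cos\varphi>0$ and $\varphi\le\tan\varphi\le2b/R=O(\eta)$.
  Lemma~\ref{lem:planar} turns this into the risk bound.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:lp}}\label{app:lp}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
  Let $A:=\max\{2U/R^3,\,2\sqrt U+1,\,8\pi U\}$, and choose $c\in(0,1)$ with
  $(2\sqrt U+1)\sqrt c\le R^3/(2U)$.

  For item~1, let $\mu:=\E[y\tx]$. Assumption~\ref{cond:moment} gives
  $\|\mu\|\le\sqrt U$ and $\pr(\|x\|>L\sqrt d)\le U/L^2$. Integrating over the disk
  of radius $R$ gives $\E|\ip{\baru}{x}|\ge4R^3/(3U)$. By the Cauchy--Schwarz
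  inequality and $L\ge3U^2/R^3$,
  \[
    \ip{\baru}{\mu}=\E|\ip{\baru}{\tx}|-2\E\big[\1_\noisy|\ip{\baru}{\tx}|\big]
    \ge\frac{4R^3}{3U}-\frac UL-2\sqrt{U\eta}\ge\frac{R^3}{U}-2\sqrt{U\eta}.
  \]
  Moreover, $\E\|\hmu-\mu\|\le L\sqrt{d/n}$, and one example changes $\|\hmu-\mu\|$
  by at most $2L\sqrt d/n$. Hence $\|\hmu-\mu\|\le\sqrt\eta$ with probability
  $1-\delta/4$ when $C$ is large enough, and item~1 follows.

  For the other two items, choose an event $\mathcal B$ of probability exactly
  $\eta$ that contains all noisy examples. This is possible because $P$ has no
  atoms. The quantities to be averaged are nonnegative, so it suffices to prove both
  items with $\1_{\mathcal B}$ in place of $\1_\noisy$. With probability
  $1-\delta/4$, the number $N$ of examples in $\mathcal B$ is at most $2\eta n$.
  Condition on which examples these are. For every nonnegative function $g$, the
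  conditional expectation of $\hE[\1_{\mathcal B}g]$ is then
  \begin{equation}\label{eq:cond_mean}
    \frac Nn\,\E[g\mid\mathcal B]\le2\E[\1_{\mathcal B}g].
  \end{equation}

  For item~2, take $g=|\ip{\baru}{\tx}|$. The right side of \eqref{eq:cond_mean} is
  at most $2\sqrt{U\eta}$. By bounded differences, with probability $1-\delta/4$ the
  average exceeds its conditional expectation by at most
  $L\sqrt{d\eta\ln(4/\delta)/n}\le\sqrt\eta$.

  For item~3, let $g_v(x):=(\kappa|\ip{v}{x}|-|\ip{\baru+v}{x}|)_+$. If
  $\|v\|\le1/2$, then $\|\baru+v\|\ge1/2$, and item~4 of Lemma~\ref{lem:planar} gives
  \[
    2\E[\1_{\mathcal B}g_v(\tx)]\le2\E[g_v(x)]\le8\pi U\kappa^2\|v\|^2.
  \]
  Let $Z_r$ be the supremum over $\|v\|\le r$ of $\hE[\1_{\mathcal B}g_v(\tx)]$ minus
  its conditional expectation. The function $t\mapsto(\kappa|t|-|\ip{\baru}{\tx}+t|)_+$
  is $2$-Lipschitz and vanishes at $0$, and $0\le g_v(\tx)\le rL\sqrt d$ for
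  $\|v\|\le r$. By Lemma~\ref{lem:standard}, for each $t\ge1$, with probability
  $1-e^{-t}$,
  \[
    Z_r\le\frac{rL\sqrt d}{n}\Big(4\sqrt N+\sqrt{Nt/2}\Big)
    \le7rL\sqrt{\frac{d\eta t}{n}}.
  \]
  Apply this with $r=2^i\eta$ and $t=2^i\ln(16/\delta)$ for all $i\ge0$. The failure
  probabilities sum to at most $\delta/4$. For all these $r$, and $C$ large enough,
  \[
    Z_r\le7Lr^{3/2}\sqrt{\frac{d\ln(16/\delta)}{n}}\le\frac13\sqrt\eta\,r^{3/2}.
  \]
  Every $v$ satisfies $\|v\|\le r\le2(\|v\|+\eta)$ for one of these $r$, and
  $2^{3/2}\le3$. Together with \eqref{eq:cond_mean}, this proves item~3.
\end{proof}

\end{document}
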